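# The Price of a Fixed Interpretation in Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Cao and Gündüz characterized what semantic encoding achieves against a fixed interpretation, and asked how its suboptimality trades off against the cost of negotiation. We determine this trade-off in the worst case for one-shot transmission of a known finite source, without shared randomness. The transmitter operates in one of $K$ contexts, which differ in channel or cost, and negotiates by naming one of $J<K$ interpretations. We ask what share of the distortion reduction of language design can be guaranteed in every context. For every source that can benefit from communication, the share is $0$, $\Theta(1/K)$ or $\Theta(\sqrt{J/K})$, according to whether $\tau J$ is $0$, $1$ or larger. Here $\tau$ is the affine dimension of the set of best blind guesses, and the constants depend on the source. For a fair bit under Hamming distortion, the share is exactly $1/K$ without negotiation and of order $1/\sqrt K$ with one negotiated bit. For $N$ equiprobable meanings, Hamming distortion and cost-free messages, we determine the share for all $N$, $K$ and $J$ up to absolute constants.

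## I. Introduction

### A. How much can semantic encoding repair?

Weaver distinguished the delivery of symbols from the delivery of meaning [2]. Shao, Cao and Gündüz [1] divided the latter into two problems:

- **Language design.** The two parties choose the encoder and the interpretation of messages together.
- **Language exploitation.** Part of the language is fixed. In *semantic encoding*, the interpretation is fixed and the transmitter adapts to it.

A fixed interpretation, such as a standardized decoder, is useful because it serves many transmitters without negotiation. Two examples show how differently this can turn out.

**Example 1 (Encoding repairs everything).** In the nod-shake example of [1], a speaker nods for "yes", while the listener reads a nod as "no". The speaker exchanges the two gestures, and the distortion falls to zero. One interpretation therefore serves both conventions perfectly.

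**Example 2 (Encoding repairs almost nothing).** Suppose $K$ speakers gesture along $K$ evenly spaced axes. Each can lean either way along her axis, and the listener perceives a random direction in the corresponding half-circle. A listener who knows the axis makes no errors. Now fix any interpretation and turn the axis through half a revolution. The two gestures exchange places, so on the way they pass an axis at which they are read almost alike. No encoding can help that speaker much.

### B. The negotiation problem

Section VII-A of [1] asks for the trade-off between the loss of language exploitation and the cost of codebook negotiation. The discussion there concerns a language shared by several sources. We study the version in which the source is common and the channel and cost vary.

**Problem 1 (Limited negotiation).** The transmitter is in one of $K$ known contexts, and only the transmitter knows which. It first spends $\log_2J$ error-free bits to select one of $J$ interpretations, and then performs semantic encoding. If the interpretations are chosen as well as possible, what share of the benefit of language design survives in every context?

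### C. Contributions and roadmap

- For every finite source that can benefit from communication, we determine the worst-case share up to constants depending on the source. Exactly three behaviors occur (Theorem IV.1).
- For a fair bit under Hamming distortion, the first negotiated bit multiplies the share by $\Theta(\sqrt K)$. Any $B$ further bits multiply it by only $\Theta(2^{B/2})$, as long as $J<K$.
- For $N$ equiprobable meanings, Hamming distortion and cost-free messages, we also determine the dependence on $N$ (Theorem V.1).

The converses hold for all stochastic interpretations and encoders. They therefore limit any improvement of the schemes in [1] in which the receiver learns of the context only through the negotiated index and the received message.

*Roadmap.* Section II reviews earlier work, and Section III formulates the problem. Sections IV and V state the results. Section VI works out the binary case. Sections VII and VIII discuss extensions and conclude. The longer proofs are in the appendices.

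## II. Related Works

### A. Language exploitation and universal decoding

The distortion-cost region of semantic encoding is found in [1] for one given interpretation and one context. Juba et al. [3] studied compression when the priors of the two parties disagree. Costs of alignment and of semantic overhead are considered in other models in [4], [5].

Problem 1 is a one-shot problem for a compound channel with an informed transmitter. For finitely many discrete memoryless channels and long blocks, training identifies the channel at negligible rate [6]. Feder and Lapidoth [7] merge $K$ decoders at the price of a factor $K$ in the random-coding error probability. That bound is informative only when the probability is below $1/K$. We make no reliability assumption, and we know of no earlier determination of the share studied here.

### B. Plank theorems

Plank theorems find one vector on which many linear functionals are large at once. For $n$ unit functionals on a finite-dimensional real normed space, Ball [8] found a point of the unit ball at which all have modulus at least $1/n$. In complex Hilbert space he obtained $1/\sqrt n$ [9]. Ortega-Moreno [10] streamlined that proof by directly maximizing the product of the moduli. Evenly spaced directions in the plane are the classical obstruction in the real case, and Example 2 is modeled on them.

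An interpretation is bounded at every received message, so we need a theorem for $\ell_\infty$. Nazarov [11], following de Leeuw, Kahane and Katznelson [12], obtained order $1/\sqrt n$ there for functionals satisfying a Bessel inequality. Arbitrary channels need not satisfy one. Theorem IV.3 removes the hypothesis over the complex numbers. Its proof borrows the product maximization of [9], [10] and the idea of successive small corrections from [12].

## III. Problem Formulation

We use the model of [1], in its form with a separate set $\mathcal Y$ of received messages. All sets are finite. For functions on $\mathcal Y$, write $\langle f,\mu\rangle=\sum_y f(y)\mu(y)$.

**Definition III.1 (Source).** A source consists of a set $\mathcal W$ of $N$ meanings, a prior $p(w)>0$, and a distortion $d:\mathcal W\times\mathcal W\to[0,1]$. Put
$$\bar d(v)=\sum_wp(w)d(w,v),\qquad D_0=\min_v\bar d(v).$$
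Thus $D_0$ is the distortion of the best blind guess. The source is *nontrivial* if $\sum_wp(w)\min_vd(w,v)<D_0$. The *uniform Hamming source* has $p(w)=1/N$ and $d(w,v)=\mathbf 1\{w\ne v\}$. For $N=2$ we call it the *fair bit*.

**Definition III.2 (Context).** A context consists of a message set $\mathcal S$, a channel $c(y|s)$, a cost $\ell(s)\ge0$, and a cost level $L\in[\min\ell,\max\ell]$. It is *cost-free* if $\ell\equiv0$.

An encoder $\boldsymbol U$ is a kernel $u(s|w)$. An interpretation $\boldsymbol Q$ outputs $v$ on receiving $y$ with probability $Q_v(y)$. As in [1],
$$D_{\boldsymbol U,\boldsymbol Q}=\sum_{w,s,y,v}p(w)u(s|w)c(y|s)Q_v(y)d(w,v),\qquad L_{\boldsymbol U}=\sum_{w,s}p(w)u(s|w)\ell(s).$$

**Definition III.3 (Gain).** In context $k$, the gains of semantic encoding and of language design are
$$g_k(\boldsymbol Q)=D_0-\min_{\boldsymbol U:L_{\boldsymbol U}=L}D_{\boldsymbol U,\boldsymbol Q},\qquad g_k^*=\max_{\boldsymbol Q}g_k(\boldsymbol Q).$$
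The minimum is the distortion-cost function of [1].

**Definition III.4 (Guaranteed share).** For a fixed source, $\rho(K,J)$ is the largest $\rho\in[0,1]$ with the following property. For every $\mathcal Y$ and every $K$ contexts with received set $\mathcal Y$, there are interpretations $\boldsymbol Q^{(1)},\dots,\boldsymbol Q^{(J)}$ such that
$$\max_jg_k(\boldsymbol Q^{(j)})\ge\rho\,g_k^*\qquad\text{for all }k.$$
Restricting to cost-free contexts defines $\rho_0(K,J)\ge\rho(K,J)$.

Always making a best blind guess has gain zero, so $\rho=0$ is attainable. For $J\ge K$ the share is $1$.

**Remark 1 (Randomness).** Both parties may randomize privately, but they share no randomness. In particular, they cannot alternate between interpretations on a common schedule.

## IV. Negotiation for a General Source

### A. Characterizing the share

The answer depends on the ties among the best blind guesses.

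**Definition IV.1 (Tie dimension).** Let $\mathcal T=\{v:\bar d(v)=D_0\}$. The tie dimension $\tau$ is the dimension of the affine hull of $\{d(\cdot,v):v\in\mathcal T\}\subset\mathbb R^{\mathcal W}$.

Under Hamming distortion, $\tau+1$ is the number of most likely meanings.

**Theorem IV.1 (The negotiation trade-off).** *For every nontrivial source there are constants $c,C>0$ such that the following holds for all $K>J\ge1$.*

1. *If $\tau=0$, then $\rho(K,J)=0$.*
2. *If $\tau J=1$, then $c/K\le\rho(K,1)\le1/K$. For the fair bit, $\rho(K,1)=1/K$.*
3. *If $\tau J\ge2$, then $c\sqrt{J/K}\le\rho(K,J)\le C\sqrt{J/K}$.*

*The same statements hold for $\rho_0$.*

*Proof.* Combine Propositions IV.4 and IV.5 below. ∎

A source with a unique best blind guess falls under the first case. For such a source, no positive share can be guaranteed unless the negotiation can identify the context completely.

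### B. Achievability

A tie lets the receiver tilt its guess without first paying a penalty. The transmitter can exploit a tilt of either sign. What must be avoided is an interpretation whose tilt nearly cancels in some context, and plank theorems prevent this.

**Theorem IV.2 (Ball [8]).** *For $\mu_1,\dots,\mu_n\in\mathbb R^{\mathcal Y}$ there is $f:\mathcal Y\to[-1,1]$ with $|\langle f,\mu_k\rangle|\ge\|\mu_k\|_1/n$ for all $k$.*

**Theorem IV.3 (Two real dimensions).** *There is an absolute constant $c_0>0$ with the following property. For $\mu_1,\dots,\mu_n\in\mathbb C^{\mathcal Y}$ there is $f:\mathcal Y\to\mathbb C$ with $\|f\|_\infty\le1$ and*
$$|\langle f,\mu_k\rangle|\ge c_0\|\mu_k\|_1/\sqrt n\qquad\text{for all }k.$$

*Proof.* See Appendix A. ∎

The two real dimensions can come from three tied guesses within one interpretation, or from two tied guesses within each of two interpretations. This is why the product $\tau J$ appears.

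**Proposition IV.4.** *The lower bounds of Theorem IV.1 hold for $\rho$.*

*Proof.* See Appendix B. ∎

### C. Converse

**Proposition IV.5.** *The upper bounds of Theorem IV.1 hold for $\rho_0$, even if each context has only two messages.*

*Proof.* See Appendix C. ∎

**Remark 2 (One channel suffices).** All our converses remain valid for $\rho$ when the channel is common and only the costs differ. Take the disjoint union of the $K$ message sets. In context $k$, charge $0$ on the $k$th set and $1$ elsewhere, and put $L=0$.

## V. Negotiation with Many Meanings

The constants in Theorem IV.1 hide the effect of the number of meanings. To describe it, define
$$\beta(N,n)=\begin{cases}\dfrac{\ln N}{n\,\ln\!\big(eN(\ln N)/n\big)},&n\le N\ln N,\\[3mm]\sqrt{\dfrac{\ln N}{Nn}},&n\ge N\ln N.\end{cases}$$
Up to constants, $n\beta(N,n)$ is the amount by which the fullest of $N$ bins exceeds the average after $n$ random throws [13].

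**Theorem V.1 (Uniform Hamming source).** *There is an absolute constant $c>0$ such that, for the uniform Hamming source and all $K>J$ with $(N-1)J\ge2$,*
$$c\,\beta\big(N,\lceil K/J\rceil\big)\le\rho_0(K,J)\le8\,\beta\big(N,\lceil K/J\rceil\big).$$
*In the remaining case $N=2$, $J=1$, we have $\rho_0(K,1)=1/K$.*

*Proof.* See Appendix D. ∎

Thus the share is of order $J/K$ when $K/J\le\sqrt N$, and of order $\sqrt{J\ln N/(NK)}$ when $K/J\ge N\ln N$.

In the construction, the contexts vote for meanings through randomly labeled decoders, and the receiver favors meanings with unusually many votes. This nonlinear rule produces the logarithmic factor. The votes may fail a small fraction of the contexts. Theorem IV.3 serves those with three reserved meanings.

## VI. Nodding and Shaking: An Example

Consider the fair bit. In context $k$, let $P_1,P_2$ be the laws of the received message under an optimal design, and put $\mu_k=(P_1-P_2)/2$. Write an interpretation as $Q_1=(1+f)/2$ with $f:\mathcal Y\to[-1,1]$. With this encoder the gain is $\langle f,\mu_k\rangle/2$. Exchanging the two meanings in the encoder preserves the cost and reverses the sign. Hence
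$$g_k^*=\tfrac12\|\mu_k\|_1,\qquad g_k(\boldsymbol Q)\ge\tfrac12|\langle f,\mu_k\rangle|.\tag{1}$$

Without negotiation, Theorem IV.2 gives the share $1/K$. Example 2, made precise in Appendix C, shows that this is optimal. With one bit, the transmitter chooses between $\operatorname{Re}f$ and $\operatorname{Im}f$ from Theorem IV.3, and retains at least $c_0/\sqrt{2K}$.

Our constant $c_0$ is very small. With two bits, a short argument gives a usable one.

**Proposition VI.1.** *For the fair bit and $K>4$,*
$$\frac1{4\sqrt{eK}}\le\rho(K,4)\le\frac2{\sqrt K}.$$

*Proof.* The upper bound is (6) in Appendix C. For the lower bound, we may assume $\|\mu_k\|_1=1$ for all $k$. Among maps $F$ from $\mathcal Y$ to the Euclidean unit ball of $\mathbb C^2$, choose one maximizing $\sum_k\ln\|\langle F,\mu_k\rangle\|_2$.

Fix $j$, and choose unit vectors $h(y)$ orthogonal to $F(y)$ in $\mathbb C^2$. Since $|h_1|+|h_2|\ge1$, some coordinate $i$ satisfies $\sum_y|h_i(y)\mu_j(y)|\ge1/2$. Adjusting the phase of each $h(y)$ gives $\|\langle h,\mu_j\rangle\|_2\ge1/2$.

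The maps $\sqrt{1-1/K}\,F+e^{\mathrm i\theta}h/\sqrt K$ are feasible. By subharmonicity, the mean of $\ln\|a+e^{\mathrm i\theta}b\|_2$ over $\theta$ is at least $\ln\max\{\|a\|_2,\|b\|_2\}$. Maximality of $F$ therefore gives
$$\|\langle F,\mu_j\rangle\|_2\ge\frac{(1-1/K)^{(K-1)/2}}{2\sqrt K}\ge\frac1{2\sqrt{eK}}.$$
One of the four real coordinates of $F$ achieves half of this. Use these coordinates as the four interpretations in (1). ∎

For $K=10^4$, the guaranteed share is exactly $0.01\%$ without negotiation. With two bits it lies between $0.15\%$ and $2\%$.

## VII. Extension

### A. Shared randomness

The restriction in Remark 1 matters. For the fair bit, choose $f_k\in\{\pm1\}^{\mathcal Y}$ with $\langle f_k,\mu_k\rangle=\|\mu_k\|_1$, and let the parties share independent uniform signs $\epsilon_k$. Then $f=\operatorname{sgn}\sum_k\epsilon_kf_k$ satisfies $\mathbb E[\epsilon_kf]=f_k\,\mathbb E|\sum_l\epsilon_l|/K$. This gives an average share of order $1/\sqrt K$. Our result shows that one negotiated bit attains the same order with no shared randomness.

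### B. Open cases

We have not determined the dependence on $N$ when messages have costs. Appendix D reuses a message for many meanings, which can change the average cost. We have also not treated contexts with different priors or distortions.

## VIII. Conclusion

Semantic encoding can undo a relabeling of messages, but it cannot make one interpretation nearly optimal for many channels or cost functions. The worst-case loss is governed by the tie dimension of the source and the number of negotiable interpretations. Without ties, only full negotiation guarantees a benefit. With one tied direction, the first negotiated bit changes the order of the share from $1/K$ to $1/\sqrt K$. In all remaining cases the share has order $\sqrt{J/K}$.

## Appendix A: Proof of Theorem IV.3

Assume $\|\mu_k\|_1=1$ for all $k$. Let $\nu=\frac1n\sum_k|\mu_k|$, discard the points where $\nu$ vanishes, and write $\|\cdot\|$ for the norm of $L_{256}(\nu)$. For uniform $\theta$, we use
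$$\mathbb E\ln|a+e^{\mathrm i\theta}b|=\ln\max\{|a|,|b|\},\qquad\mathbb E\|f+e^{\mathrm i\theta}h\|^2\le\|f\|^2+255\|h\|^2.\tag{2}$$
The first is Jensen's formula. The second follows from the inequality $\frac12(\|f+h\|_q^2+\|f-h\|_q^2)\le\|f\|_q^2+(q-1)\|h\|_q^2$ for $q\ge2$ [14].

A maximizer of $\prod_k|\langle f,\mu_k\rangle|$ may lie on the boundary at every $y$, leaving no room for a complex perturbation. We therefore enlarge the admissible disc in stages and penalize movement. Functionals that live where little room remains receive extra weight.

**Construction.** Fix a sufficiently small absolute $\varepsilon>0$. Put
$$s_0=1,\qquad s_1=\varepsilon,\qquad s_{t+1}=s_t^4\ \ (t\ge1),\qquad R_t=\sum_{i=0}^ts_i\le2.$$
Start with $R_{-1}=0$, $f_{-1}=0$ and $E_0=\mathcal Y$. At stage $t\ge0$, let $\sigma_t(y)=s_i$, where $i\le t$ is the largest index with $y\in E_i$. Define
$$\lambda_{k,t}=\frac1n\sum_{i=0}^t\frac{|\mu_k|(E_i)}{s_i^2},\qquad\Pi_t(f)=\varepsilon^{-1/4}\sum_{i=0}^t2^{-i}\Big\|\frac{f-f_{i-1}}{\sigma_i}\Big\|^2,$$
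$$\Phi_t(f)=\sum_k\lambda_{k,t}\ln|\langle f,\mu_k\rangle|-\Pi_t(f).$$
Let $f_t$ maximize $\Phi_t$ subject to $\|f\|_\infty\le R_t$. A maximizer exists by compactness, and all its pairings are nonzero. Finally, set
$$E_{t+1}=\{y:|f_t(y)-f_{t-1}(y)|>2^{-t-2}\sigma_t(y)\}.$$

**Lemma A.1.** *For every $t$, $\nu(E_t)\le s_t^4$. Consequently $\sum_k\lambda_{k,t}\le\sum_is_i^2\le2$.*

*Proof.* The case $t=0$ is trivial. Comparing $f_0$ with $rf_0$ as $r\uparrow1$ gives $\|f_0\|^2\le\varepsilon^{1/4}$. By Markov's inequality, $\nu(E_1)\le(16\varepsilon^{1/4})^{128}\le\varepsilon^4$.

Assume the claim up to some $t\ge1$, and write $s=s_t$. On $\{\|f\|_\infty\le2\}$, the function $\Pi_{t-1}$ is Lipschitz in the supremum norm with constant
$$16\varepsilon^{-1/4}s_{t-1}^{-2}\le16s^{-3/4}.$$
The function $f'=(R_{t-1}/R_t)f_t$ is feasible at stage $t-1$. It is within $s$ of $f_t$, and $\ln(R_t/R_{t-1})\le s$. Hence
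$$\Phi_{t-1}(f_t)\le\Phi_{t-1}(f')+2s+16s^{1/4}\le\Phi_{t-1}(f_{t-1})+18s^{1/4}.\tag{3}$$

Next put $\eta=s^4$ and $r_k=|\langle f',\mu_k\rangle|/|\langle f_{t-1},\mu_k\rangle|$. The function $(1-\eta)f_{t-1}+\eta e^{\mathrm i\theta}f'$ is feasible at stage $t-1$ and lies within $4\eta$ of $f_{t-1}$. Averaging $\Phi_{t-1}$ over $\theta$ and using (2) gives
$$\sum_k\lambda_{k,t-1}\ln\max\{1-\eta,\eta r_k\}\le64s^{13/4}.$$
Since $\ln\max\{1-\eta,x\}\ge\ln^+x-2\eta$, it follows that
$$\sum_k\lambda_{k,t-1}\ln^+(\eta r_k)\le68s^{13/4}.$$

The added weights $\omega_k=\lambda_{k,t}-\lambda_{k,t-1}$ satisfy $\sum_k\omega_k\le s^2$ and $\omega_k\le s^{-2}/n\le s^{-2}\lambda_{k,t-1}$. Therefore
$$\sum_k\omega_k\ln\frac{|\langle f_t,\mu_k\rangle|}{|\langle f_{t-1},\mu_k\rangle|}\le s^2\ln\frac2\eta+68s^{5/4}\le s^{1/4}.$$
Combine this with (3) and $\Phi_t(f_t)\ge\Phi_t(f_{t-1})$ to obtain
$$\|(f_t-f_{t-1})/\sigma_t\|^2\le19\cdot2^ts^{1/4}.$$
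For small $\varepsilon$, we have $304\cdot8^t\le s_t^{-1/8}$ for all $t\ge1$. Markov's inequality now gives
$$\nu(E_{t+1})\le(304\cdot8^ts^{1/4})^{128}\le s^{16}=s_{t+1}^4.\qquad∎$$

**Completion of the proof.** Since $\mathcal Y$ is finite, $E_{t+1}$ is empty for some $t$. Fix this $t$, and write $f=f_t$ and $\sigma=\sigma_t$.

Suppose $\sigma(y)=s_i$. Then $y$ lies in none of $E_{i+1},\dots,E_{t+1}$, so
$$|f(y)|\le R_{i-1}+\sum_{j=i}^t2^{-j-2}s_i\le R_t-\sigma(y)/2.$$

Fix $k$, and let $s$ be a median of $\sigma$ under $|\mu_k|$. Then
$$2\ge\lambda_{k,t}\ge\frac1n\langle\sigma^{-2},|\mu_k|\rangle\ge\frac1{2ns^2}.$$
In particular, $r=\varepsilon^{1/8}/(32\sqrt n)$ is at most $s/2$.

Choose $h$ supported on $\{\sigma\ge s\}$ with $|h|\le1$ and $\langle h,\mu_k\rangle\ge1/2$. Every $f+re^{\mathrm i\theta}h$ is feasible at stage $t$. On the support of $h$ we have $\sigma_i\ge s$ for all $i\le t$. By (2), averaging over $\theta$ raises $\Pi_t$ by at most $510\varepsilon^{-1/4}r^2/s^2$, and lowers none of the logarithmic terms. Maximality of $f$ yields
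$$\ln^+\frac r{2|\langle f,\mu_k\rangle|}\le\frac{510\,\varepsilon^{-1/4}r^2}{s^2\lambda_{k,t}}\le1020\,\varepsilon^{-1/4}nr^2<1.$$
Thus $|\langle f,\mu_k\rangle|\ge r/(2e)$ for every $k$. The function $f/2$ proves the theorem with $c_0=\varepsilon^{1/8}/(128e)$. ∎

## Appendix B: Proof of Proposition IV.4

Fix a context $k$ and an optimal design with encoder $u^*$. Let $P_w$ be the law of the received message given $w$. Let $\bar u$ and $\bar P$ be the averages of $u^*(\cdot|w)$ and $P_w$ under $p$.

Replacing every $P_w$ by $\bar P$ makes the distortion at least $D_0$. Hence $g_k^*\le\frac12\sum_wp(w)\|P_w-\bar P\|_1$. Choose $w_k$ so that $\mu_k=P_{w_k}-\bar P$ satisfies $\|\mu_k\|_1\ge2g_k^*$.

Let $p_{\min}=\min_wp(w)$. For $\xi\in\mathbb R^{\mathcal W}$ with $p$-mean zero and $\|\xi\|_\infty\le p_{\min}$, define
$$u(\cdot|w)=\bar u+\xi(w)\big(u^*(\cdot|w_k)-\bar u\big).$$
This is an encoder, because $\bar u\ge p_{\min}u^*(\cdot|w_k)$. Its message marginal is $\bar u$, so its cost is unchanged.

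If $\boldsymbol Q$ outputs only meanings in $\mathcal T$, the resulting distortion is
$$D_0+\sum_wp(w)\xi(w)z(w),\qquad z=\sum_v\langle Q_v,\mu_k\rangle\,d(\cdot,v).$$
The coefficients $\langle Q_v,\mu_k\rangle$ sum to zero, so $z$ has $p$-mean zero. Taking $\xi=-p_{\min}z/\|z\|_\infty$, or $\xi=0$ if $z=0$, gives a gain of at least $p_{\min}^2\|z\|_\infty$.

Now restrict the outputs of $\boldsymbol Q$ to a fixed subset of $\mathcal T$ whose columns $d(\cdot,v)$ are affinely independent. The map from zero-sum coefficients to $z$ is then injective. Consequently,
$$g_k(\boldsymbol Q)\ge c\max_v|\langle Q_v,\mu_k\rangle|,\tag{4}$$
where $c>0$ depends only on the source. We apply (4) in three ways.

- **$\tau=J=1$.** Use two tied meanings with probabilities $(1\pm f)/2$, where $f$ comes from Theorem IV.2. The share is $\Omega(1/K)$. For the fair bit, (1) gives the bound $1/K$.
- **$\tau\ge2$.** Divide the contexts into $J$ groups of size at most $\lceil K/J\rceil$, and apply Theorem IV.3 to each group. Use three tied meanings with probabilities $(1+\operatorname{Re}(\zeta f))/3$, where $\zeta^3=1$. Since $\mu_k$ is real with total mass zero, one of the three pairings is at least $|\langle f,\mu_k\rangle|/6$.
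- **$\tau=1$, $J\ge2$.** Divide the contexts into $\lfloor J/2\rfloor$ groups of size at most $4K/J$, and apply Theorem IV.3 to each group. Give the group the two interpretations $(1\pm\operatorname{Re}f)/2$ and $(1\pm\operatorname{Im}f)/2$.

In the last two cases the share is $\Omega(\sqrt{J/K})$. ∎

## Appendix C: Proof of Proposition IV.5

Put $\delta=\min_{v\notin\mathcal T}(\bar d(v)-D_0)\in(0,1]$, with $\delta=1$ if $\mathcal T=\mathcal W$. For an interpretation $\boldsymbol Q$, write
$$m(y)=\sum_{v\notin\mathcal T}Q_v(y),\qquad d_{\boldsymbol Q}(w,y)=\sum_vQ_v(y)d(w,v).$$

**Sources with ties.** Suppose $\tau\ge1$. Let $Y$ be uniform on $\mathcal Y$, and let $\phi_k:\mathcal Y\to\{\pm1\}$ have mean zero. Context $k$ has two free messages, with
$$c(y|\pm)=(1\pm\delta\phi_k(y))/|\mathcal Y|.$$
Choosing the better message for each meaning gives
$$g_k(\boldsymbol Q)=\delta\sum_wp(w)\big|\mathbb E[\phi_k(Y)d_{\boldsymbol Q}(w,Y)]\big|-\sum_v(\bar d(v)-D_0)\,\mathbb EQ_v(Y).\tag{5}$$
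The last sum is at least $\delta\,\mathbb Em(Y)$.

Choose $v_0,v_1\in\mathcal T$ maximizing $\Delta=\sum_wp(w)|d(w,v_1)-d(w,v_0)|$. Then $\Delta>0$. Outputting $v_0$ or $v_1$ according to $\phi_k$ shows that $g_k^*\ge\delta\Delta/2$.

*The cube.* Take $\mathcal Y=\{\pm1\}^K$ and $\phi_k(y)=y_k$. Among any $J$ interpretations, one is best for at least $n=\lceil K/J\rceil$ contexts. Apply Bessel's inequality to $d_{\boldsymbol Q}(w,\cdot)-\frac12$, and then Cauchy–Schwarz. By (5), the gains in any $n$ contexts sum to at most $\delta\sqrt n/2$. Thus
$$\rho_0(K,J)\le\frac1{\Delta\sqrt{\lceil K/J\rceil}}.\tag{6}$$
For the fair bit, $\Delta=1$.

*The circle.* Suppose $\tau=J=1$. Take $\mathcal Y=\mathbb Z_{2K}$, and let $\phi_k=1$ exactly on $\{k,\dots,k+K-1\}$. Every column indexed by $\mathcal T$ lies on the segment between $d(\cdot,v_0)$ and $d(\cdot,v_1)$. Hence there is $q:\mathcal Y\to[0,1]$ with
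$$\big|d_{\boldsymbol Q}(w,y)-d(w,v_0)-q(y)\big(d(w,v_1)-d(w,v_0)\big)\big|\le m(y).$$
The last sum in (5) absorbs this error. So $g_k(\boldsymbol Q)\le\delta\Delta|z_k|$, where $z_k=\mathbb E[\phi_k(Y)q(Y)]$.

We have $z_{k+K}=-z_k$ and $|z_{k+1}-z_k|\le1/K$. At a change of sign, some $|z_k|$ is at most $1/(2K)$, and we may take $1\le k\le K$. For this context, $g_k(\boldsymbol Q)\le g_k^*/K$.

**Sources with $\tau=0$.** Fix $v_0\in\mathcal T$ and put $b_v(w)=p(w)(d(w,v_0)-d(w,v))$. Then $b_v=0$ for $v\in\mathcal T$. An encoder with output laws $P_w$ has gain
$$\sum_{y}\sum_{v\notin\mathcal T}Q_v(y)\sum_wb_v(w)P_w(y).$$
Define
$$F(\Lambda)=\max_{v\notin\mathcal T}\ \max_{x\in[1,\Lambda]^{\mathcal W}}\sum_wb_v(w)x(w).$$
This function is continuous, and $F(1)=-\delta$. Nontriviality makes some $b_v(w)$ positive, so $F(\Lambda)\to\infty$. Choose $\Lambda$ with $F(\Lambda)=\delta$, and $\Lambda'>1$ with $F(\Lambda')\le0$.

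Let $\mathcal Y=\{0,\dots,K\}$. In context $k$, the first message produces each nonzero output with probability $\eta$. The second does the same, except that output $k$ has probability $\Lambda\eta$. The remaining probability goes to output $0$. Choose $\eta>0$ so small that the two probabilities of output $0$ are positive and have ratio at most $\Lambda'$.

Output $0$ then contributes no positive gain, and
$$g_k(\boldsymbol Q)\le\eta\delta\Big(m(k)-\sum_{l\notin\{0,k\}}m(l)\Big).$$
Thus $g_k(\boldsymbol Q)+g_l(\boldsymbol Q)\le0$ for $k\ne l$. Each interpretation has positive gain in at most one context.

On the other hand, take $(v,x)$ attaining $F(\Lambda)$. Encode so that $P_w(k)=\eta x(w)$, and output $v$ at $y=k$ and $v_0$ elsewhere. This shows that $g_k^*\ge\eta\delta>0$. Since $J<K$, we obtain $\rho_0(K,J)=0$. ∎

## Appendix D: Proof of Theorem V.1

The case $N=2$, $J=1$ is part of Theorem IV.1. Write $n=\lceil K/J\rceil$, $\beta=\beta(N,n)$ and $\xi=N(\ln N)/n$. In this appendix, $c$ and $C$ denote positive absolute constants.

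### Converse

Let $\mathcal S=\mathcal W$ and $\mathcal Y=\mathcal W^K$. Channel $k$ copies its input to coordinate $k$ and fills the other coordinates independently and uniformly. Then $g_k^*=1-1/N\ge1/2$.

Some interpretation $\boldsymbol Q$ is best for a set $I$ of $n$ contexts. Let $e_k:\mathcal W\to\mathcal S$ be an optimal deterministic encoder against it in context $k$. For uniform $Y$, each count $S_v=\sum_{k\in I}\mathbf 1\{Y_k=e_k(v)\}$ has law $\mathrm{Bin}(n,1/N)$. For every $t>0$,
$$\sum_{k\in I}g_k(\boldsymbol Q)=\mathbb E\sum_vQ_v(Y)\Big(S_v-\frac nN\Big)\le\mathbb E\max_v\Big(S_v-\frac nN\Big)\le\frac{\ln N+\frac nN(e^t-1-t)}t.$$
The last step uses Jensen's inequality and the binomial moment generating function. Take $t=\sqrt\xi$ if $\xi\le1$, and $t=\ln(e\xi)$ otherwise. The right side is then at most $4n\beta$, so $\rho_0\le8\beta$.

### Achievability

Note that $\beta\le N/\sqrt n$. For $N$ below any fixed constant, the bound therefore follows from Theorem IV.1. We may assume that $N$ is large.

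It suffices to serve a group of $n$ contexts with one interpretation. Gains are nonnegative for this source, so contexts with $g_k^*=0$ can be dropped. A smaller group can be padded by repetition.

Put
$$\lambda=\frac n{4N},\qquad r=\frac{n\beta}{256},\qquad H=\min\{n,\sqrt N\},\qquad\varphi(s)=\min\Big\{1,\frac{(s-\lambda-r)_+}r\Big\}.$$
For $S\sim\mathrm{Bin}(n,\frac1{4N})$ and $S'\sim\mathrm{Bin}(n-1,\frac1{4N})$, define
$$\alpha=\mathbb E\varphi(S),\qquad\gamma=r\,\mathbb E[\varphi(S'+1)-\varphi(S')].$$

**Lemma D.1.** *We have $\alpha\ge H/(8N)$, $\gamma\ge r^2\alpha/\lambda$, and $\gamma\ge c/H$. In particular, $N\gamma\ge cH$.*

*Proof.* We use $\alpha\ge\Pr(S\ge\lambda+2r)$ and $\lambda=(\ln N)/(4\xi)$.

Suppose $\xi\le16$. Then $2r\le\epsilon\lambda$, where $\epsilon=\frac1{16}\sqrt{(\ln N)/\lambda}\le\frac12$. We use the following bound from [15]. A binomial variable with success probability at most $\frac12$ and mean $\lambda$ is at least $(1+\epsilon)\lambda$ with probability at least $e^{-9\epsilon^2\lambda}$, provided $0<\epsilon\le\frac12$ and $\epsilon^2\lambda\ge3$. Here $\epsilon^2\lambda=(\ln N)/256$, so $\alpha\ge N^{-1/2}$.

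Suppose $\xi>16$. Put $x=(\ln N)/(8\ln(e\xi))$, so that $\lambda+2r\le x$. If $x\le1$, then $\alpha\ge\Pr(S\ge1)\ge n/(8N)$. Otherwise $j=\lceil x\rceil$ satisfies $j\le2x$, $j/\lambda\le\xi$ and $j\le N^{7/8}\le n$. Hence
$$\alpha\ge\Pr(S=j)\ge(\lambda/j)^je^{-2\lambda}\ge\xi^{-2x}e^{-2\lambda}\ge N^{-1/2}.$$
This proves the first claim.

The second follows from
$$r\alpha\le\mathbb E[(S-\lambda)\varphi(S)]=\lambda\Big(1-\frac1{4N}\Big)\frac\gamma r.$$
Finally, the definition of $\beta$ gives $n\beta\ge\frac12\max\{1,\sqrt{n/N}\}$. Thus $r^2/\lambda\ge c\max\{N/n,1\}$, and $\gamma\ge c\max\{H/n,H/N\}\ge c/H$. ∎

**Preparing each context.** We suppress the index $k$. Let $P_w$ be the output laws of an optimal design. Partition $\mathcal Y$ into sets $A_w$ on which $P_w=\max_{w'}P_{w'}$. Put
$$a=\sum_y\max_wP_w(y)-1=Ng^*.$$
For a distribution $\pi$ on $\mathcal W$, let $\mu_w=P_w-\sum_{w'}\pi_{w'}P_{w'}$ and $a_w=\mu_w(A_w)$. The numbers $a_w$ are nonnegative and sum to $a$. By Brouwer's theorem, we can choose $\pi$ so that
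$$\pi_w=\tfrac12(a_w/a+1/N).$$
Then $\theta_w=1/(2N\pi_w)$ satisfies $\theta_w\le1$ and $\theta_wa_w\le a/N$.

Let $\mu^*=\max_w\mu_w$, a nonnegative measure of mass $a$, and put $\psi(q)=\max_w\langle q,\mu_w\rangle$. The function $\psi$ is sublinear. It is nonnegative because $\sum_w\pi_w\mu_w=0$, and $\psi(q)\le\langle q,\mu^*\rangle$ for $q\ge0$.

Messages are free, so each meaning may use whichever $P_w$ suits it best. Therefore
$$Ng(\boldsymbol Q)\ge\sum_v\psi(Q_v).\tag{7}$$

**The voting interpretation.** Reserve four meanings, and index the others by $b=1,\dots,N-4$. Independently for each pair $(k,b)$, draw a label. It is blank with probability $1/2$, and equals $w$ with probability $\pi_{k,w}/2$. Put $x_{k,b}=0$ for a blank label, and $x_{k,b}=\theta_{k,w}\mathbf 1_{A_{k,w}}$ for label $w$. For every $y$ we have $\mathbb Ex_{k,b}(y)=1/(4N)$.

Given the labels, let $q_b(y)$ be the expectation of $\varphi$ at a sum of independent Bernoulli variables with means $x_{1,b}(y),\dots,x_{n,b}(y)$. For fixed $y$, the numbers $q_b(y)\in[0,1]$ are independent over $b$, with mean $\alpha$. Set
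$$Z=8N\alpha\ge H,\qquad\chi=\frac1{\max\{Z,\sum_bq_b\}},\qquad Q_b=\chi q_b.$$
Give any unused probability to the first reserved meaning.

**Lemma D.2.** *For each context, $\sum_b\psi(Q_b)\ge2^{-16}a\beta$ with probability at least $1-Ce^{-cH}$.*

*Proof.* For a sum $X$ of independent $[0,1]$ variables, we use the Chernoff bounds $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$, and $\Pr(X\ge z)\le2^{-z}$ for $z\ge6\,\mathbb EX$.

Fix $k$. Write $q_b=B_b+x_{k,b}R_b$, where $B_b$ and $R_b$ depend only on the labels of the other contexts. We have $0\le rR_b\le1$ and $\mathbb E[rR_b(y)]=\gamma$. Put
$$\chi_0=\frac1{\max\{Z,\sum_bB_b\}}\ge\chi,\qquad\Gamma=\frac{a\gamma}{rZ}.$$
Lemma D.1 gives $\Gamma\ge ar/(2n)=a\beta/512$.

*Step 1: the other contexts.* Call $y$ good if $\sum_bB_b(y)\le Z$ and $\sum_brR_b(y)\ge N\gamma/4$. Each $y$ fails to be good with probability at most $2e^{-cH}$. By Markov's inequality, the good points carry at least half of $\mu^*$, except with probability $4e^{-cH}$. In that event,
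$$\sum_b\langle\chi_0R_b,\mu^*\rangle\ge N\Gamma/8.\tag{8}$$

*Step 2: the labels of context $k$.* Condition on other labels satisfying (8). The variables $X_b=\psi(\chi_0q_b)$ are then independent. Put
$$h=\frac\Gamma{N\gamma},\qquad\delta_{b,w}=\theta_w\langle\chi_0R_b\mathbf 1_{A_w},\mu_w\rangle\in[0,h],$$
$$\bar\delta_b=\sum_w\pi_w\delta_{b,w}=\frac{\langle\chi_0R_b,\mu^*\rangle}{2N}.$$
We claim that $\mathbb E\min\{X_b,2h\}\ge\bar\delta_b/2$.

If $\psi(\chi_0B_b)\ge h$, the blank label alone proves this. Otherwise every $z_w=\langle\chi_0B_b,\mu_w\rangle$ is less than $h$. Label $w$ then gives $\min\{X_b,2h\}\ge z_w+\delta_{b,w}$. The claim follows because $\sum_w\pi_wz_w=0$ and the blank label contributes a nonnegative amount.

By (8), the truncated variables have total mean at least $\Gamma/32$. Hence $\sum_bX_b\ge\Gamma/64$, except with probability $e^{-N\gamma/512}\le e^{-cH}$.

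*Step 3: normalization.* We remove the conditioning. By the properties of $\psi$,
$$\sum_bX_b-\sum_b\psi(Q_b)\le\Big\langle(\chi_0-\chi)\sum_bq_b,\ \mu^*\Big\rangle.$$
The integrand is nonnegative. It vanishes unless $\sum_bq_b(y)>Z$, an event of probability at most $2^{-Z}$. On that event it is at most $V(y)/(rZ)$, where $V(y)=\sum_bx_{k,b}(y)$.

Since $\mathbb EV(y)^2\le1$, Cauchy–Schwarz bounds the expected right side by $\Gamma2^{-Z/2}/\gamma$. By Markov's inequality and Lemma D.1, it exceeds $\Gamma/128$ with probability at most $Ce^{-cH}$.

Outside the three exceptional events, $\sum_b\psi(Q_b)\ge\Gamma/128\ge2^{-16}a\beta$. ∎

**Serving the remaining contexts.** Choose an absolute $n_0$ such that $Cne^{-cn}<1$ for all $n\ge n_0$. Take $N\ge n_0^2$ large enough that $Ce^{-c\sqrt N}\le N^{-4}$. If $n<n_0$, pad the group to size $n_0$. This costs only a constant factor, since then $\beta(N,n)\le2$ and $\beta(N,n_0)\ge1/(2n_0)$.

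Let $\mathcal F$ be the set of contexts for which the inequality of Lemma D.2 fails. Its expected size is at most $Cne^{-cH}$. We can therefore fix labels for which $\mathcal F$ is empty if $n\le\sqrt N$, and $|\mathcal F|\le n/N^4$ otherwise. If $\mathcal F$ is empty, (7) finishes the proof.

For each $k\in\mathcal F$, choose $w$ with $a_w\ge a/N$, so that $\|\mu_w\|_1\ge a/N$. Theorem IV.3 supplies one function $f$ such that, for all these contexts,
$$|\langle f,\mu_w\rangle|\ge\frac{c_0a}{N\sqrt{|\mathcal F|}}\ge\frac{c_0aN}{\sqrt n}\ge c_0a\beta.$$
On the other three reserved meanings, use the probabilities $(1+\operatorname{Re}(\zeta f))/3$, where $\zeta^3=1$. One of these three functions has $\psi$-value at least $c_0a\beta/6$.

Finally, average this interpretation with the voting interpretation. The two use disjoint sets of meanings, and $\psi$ is nonnegative and positively homogeneous. By (7), every context has $g_k(\boldsymbol Q)\ge c\beta g_k^*$. ∎

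## References

[1] Y. Shao, Q. Cao, and D. Gündüz, "A theory of semantic communication," arXiv:2212.01485.

[2] C. E. Shannon and W. Weaver, *The Mathematical Theory of Communication*. University of Illinois Press, 1949.

[3] B. Juba, A. T. Kalai, S. Khanna, and M. Sudan, "Compression without a common prior: An information-theoretic justification for ambiguity in language," in *Innovations in Computer Science*, 2011.

[4] A. T. Nixon, "Semantic rate-distortion for bounded multi-agent communication: Capacity-derived semantic spaces and the communication cost of alignment," arXiv:2604.09521.

[5] X. Lin, P. Li, and A. Aijaz, "The price of meaning: Quantifying semantic communication overheads in practice," arXiv:2607.26764.

[6] A. Lapidoth and P. Narayan, "Reliable communication under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[7] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

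[8] K. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, pp. 535–543, 1991.

[9] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[10] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961.

[11] F. L. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Math. J.*, vol. 9, 1998.

[12] K. de Leeuw, J.-P. Kahane, and Y. Katznelson, "Sur les coefficients de Fourier des fonctions continues," *C. R. Acad. Sci. Paris*, vol. 285, 1977.

[13] M. Raab and A. Steger, "'Balls into bins': A simple and tight analysis," in *Proc. RANDOM*, 1998.

[14] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[15] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, vol. 44, 2015.
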